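\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Depth in Place of Random Weights: Deterministic Rectifier Networks that Emulate a Gaussian Layer at Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that depth can replace the random weights of a neural network layer. For every $\eps$ and all large $d$, we construct in deterministic polynomial time a rectified linear unit (ReLU) network on $\R^d$ with width $O(d\,\eps^{-4}\log^2(1/\eps))$, polylogarithmic depth and $d^{1+o(1)}$ nonzero weights. It preserves all distances up to a factor $1\pm\eps$. For every pair of inputs in the unit ball, the joint empirical distribution of its outputs is within $\eps$ of that of an infinitely wide Gaussian layer. This gives deterministic kernel features, and an embedding of the sphere in a Hamming cube, with small additive error in dimension $O(d)$. The main step is an explicit, almost isometric embedding of the unit ball in a cube of dimension $(1+\eps)d$ and side $O_\eps(d^{-1/2})$.
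\end{abstract}

\section{Introduction}
Random weights are among the simplest ways of producing useful features. A Gaussian matrix followed by an activation function approximates a kernel \cite{RR,CS}, and the signs of its outputs record angles \cite{PV}. Behind both facts is one property: with a number of rows proportional to the input dimension $d$, the outputs look like Gaussian samples for all inputs at once, including inputs chosen after seeing the matrix (see \cite{MZ}). Venkitaraman, Javid and Chatterjee \cite{R3} combined random weights with a sign splitter and the ReLU in their R3Net, and bounded its output distances from above and below. They observed that their bounds for orthonormal weights also hold for fixed transforms such as the Walsh--Hadamard transform. Those bounds, however, do not identify the kernel that the network computes. This raises the question of whether a deterministic network of linear width can be robust and discriminative and also reproduce the Gaussian behaviour.

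For a single matrix the question meets a known obstacle, since such a matrix would embed $\ell_2^d$ almost isometrically in $\ell_1^{O(d)}$. No explicit embedding of this kind is known. Indyk's construction has dimension $d\,2^{(\log\log d)^{O(1)}}$ \cite{Indyk}. Guruswami, Lee and Razborov obtain linear dimension with distortion $(\log d)^{O(\log\log\log d)}$ \cite{GLR}. Indyk and Szarek obtain linear dimension and small distortion using $d^{a}$ random bits, for any fixed $a>0$ \cite{IS}. Deterministic kernel features based on quadrature \cite{Dao} do not give linear width either. Kashin representations with bounded coefficients can be computed efficiently, but in a random frame \cite{LV}.

We answer the question affirmatively by replacing the matrix with a deep network. Theorem~\ref{th:flat} spreads every input evenly over $(1+\eps)d$ coordinates while nearly preserving all distances. Theorem~\ref{th:main} then emulates a Gaussian layer, and Theorem~\ref{th:chain} gives a deterministic R3Net. To our knowledge these are the first deterministic polynomial-time constructions of linear dimension with such guarantees. They are nonlinear and do not settle the problem for matrices.

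Several ingredients have earlier sources. Improving the spread of a vector in $O(\log\log d)$ stages, using the edges of expanders, follows \cite{GLR}. There each stage loses a constant factor, whereas our losses are summable. Our basic block combines the slow logarithmic rotation of John \cite{John} with the weights of the Mazur map \cite{BL}. Removing isolated coordinates in turn is an idea from conflict resolution \cite{KG}. Our last step uses the expander permutation of Alon, Edmonds and Luby \cite{AEL}. Stable nonlinear encoders are studied in \cite{CDPW}, and nonlinear embeddings of sparse vectors in \cite{SWZ}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $|x|$ for its vector of magnitudes. Let $[n]=\{1,\dots,n\}$. For two inputs $x,y$ and a map $f$, put $\Delta x=x-y$ and $\Delta f=f(x)-f(y)$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless a subscript is shown.

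A \emph{network} is a composition of linear maps and of the ReLU $g(t)=\max(t,0)$ applied to each coordinate. There are no biases, so networks are positively homogeneous. A signal is carried through a layer by $t=g(t)-g(-t)$. A network is \emph{explicit} if, for fixed $\eps$, a deterministic algorithm computes its weights in time polynomial in the input dimension and the number of digits requested.

For $Y\in\R^{m\times2}$, let $\mu_Y$ be the uniform distribution on the rows of $\sqrt m\,Y$. Let $\W$ be the quadratic Wasserstein distance. We use
\begin{align}
\W(\mu_Y,\mu_{Y'})&\le\|Y-Y'\|_F,\label{eq:rows}\\
\W(\N(0,\Sigma),\N(0,\Sigma'))^2&\le\sqrt2\,\|\Sigma-\Sigma'\|_F.\label{eq:PS}
\end{align}
The first follows by pairing rows. In the second, the left side is at most $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$, which is at most the trace norm of the $2\times2$ matrix $\Sigma-\Sigma'$ \cite{PS}.

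\section{Robustness, Discrimination and Gaussian Behaviour}
We ask three things of a network $f:\R^d\to\R^m$. The first is that it have \emph{distortion} $\eps$, meaning that for all $x,y$
\begin{equation}\label{eq:iso}
(1-\eps)\|\Delta x\|^2\le\|\Delta f\|^2\le(1+\eps)\|\Delta x\|^2.
\end{equation}
The two sides express the discrimination ability and the noise robustness of \cite{R3}.

The second is that it act as a Gaussian layer. If $w\sim\N(0,I_d)$ and $X=[x,y]$, then $(w^\top x,w^\top y)$ has law $\N(0,X^\top X)$. We therefore require, for all $x,y$ in the unit ball,
\begin{equation}\label{eq:gauss}
\W\big(\mu_{[f(x),f(y)]},\,\N(0,X^\top X)\big)\le\eps.
\end{equation}
For unit $x$ this gives $|m^{-1/2}\|f(x)\|_1-\sqrt{2/\pi}|\le\eps$, which explains the obstacle for matrices.

The third is that it have \emph{height} $K$ independent of $d$, meaning that for all $x$
\begin{equation}\label{eq:flat}
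\|f(x)\|_\infty\le K\|x\|/\sqrt d.
\end{equation}
Most of the work goes into \eqref{eq:iso} and \eqref{eq:flat}. Once they hold, a sparse linear map will provide \eqref{eq:gauss}.

\section{Single Block Construction}
\subsection{Sign splitter and weight matrix: Two limitations}
The sign splitter of \cite{R3} is $g(Vx)=(g(x),g(-x))$.

\begin{property}\label{pr:sign}
The sign splitter preserves norms, and
\[
\tfrac12\|\Delta x\|^2\le\|g(Vx)-g(Vy)\|^2\le\|\Delta x\|^2.
\]
\end{property}
\begin{proof}
A coordinate with $x_iy_i\ge0$ contributes $(x_i-y_i)^2$. Any other contributes $x_i^2+y_i^2$ in place of $(|x_i|+|y_i|)^2$.
\end{proof}

\begin{property}\label{pr:matrix}
If an $m\times d$ matrix satisfies \eqref{eq:iso} and \eqref{eq:flat}, then $m\ge(1-\eps)d^2/K^2$.
\end{property}
\begin{proof}
Its squared Frobenius norm is at least $(1-\eps)d$, and each row has squared norm at most $K^2/d$.
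\end{proof}

Bounded height at linear width thus needs a nonlinearity. We will use that nonlinearity many times in succession, so we cannot afford the factor $1/2$ of the sign splitter.

\subsection{Splitting by magnitude}
Our block sends large entries to one output and small entries to another. Size is measured against a norm that a network can compute. If $\phi(t)=a+bt+\sum_k c_kg(t-t_k)$ is piecewise linear and $\tau>0$, then
\begin{equation}\label{eq:hinge}
\tau\phi(z/\tau)=a\tau+bz+\textstyle\sum_k c_k\,g(z-t_k\tau).
\end{equation}
This is a network in $(z,\tau)$. Adding one term per layer makes its width constant.

\begin{property}\label{pr:norm}
For $q\in[2,3]$ and $\beta\in(0,1)$ there is a norm $\tau$ on $\R^n$ with $\tau(x)=\tau(|x|)$ and
\[
\|x\|_q\le\tau(x)\le2\|x\|_q,\qquad
\big\|\nabla\tau(x)-\nabla\|x\|_q\big\|\le\beta,
\]
the latter almost everywhere. It is an explicit network of width $O(n)$ and depth polynomial in $\log 2n$ and $1/\beta$.
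\end{property}
\begin{proof}
Put $\kappa=\beta^3/56$. In the planar unit $\ell_q$ circle inscribe a polygon, symmetric in both axes, with $O(\kappa^{-1}\log2n)$ vertices at equal angles. The norm that it defines has the form \eqref{eq:hinge} on the positive quadrant, with the sum of the two coordinates as the scale. Combine the $|x_i|$ with this norm along a balanced binary tree. With enough vertices, the resulting norm satisfies $\|x\|_q\le\tau(x)\le(1+\kappa)\|x\|_q$.

Let $v,v'$ be the two gradients and $p=q/(q-1)\le2$. Both have $\ell_p$ norm at most $1+\kappa$. Pairing with $x$ shows that $\|(v+v')/2\|_p\ge1$. Clarkson's inequality gives
\[
\big\|\tfrac{v+v'}2\big\|_p^q+\big\|\tfrac{v-v'}2\big\|_p^q\le(1+\kappa)^q\le1+(\beta/2)^3.
\]
Hence $\|v-v'\|\le\|v-v'\|_p\le\beta$.
\end{proof}

Fix $\delta\in[0,1/2]$ and take this norm with $q=2+2\delta$. Given $0<\theta<\theta'$, let $\alpha$ be the continuous function that equals $0$ on $[0,\theta]$, equals $\pi/2$ on $[\theta',\infty)$, and satisfies $t\alpha'(t)=\gamma t^\delta$ in between. These conditions determine $\gamma$. With $t_i=|x_i|/\tau(x)$ and $\alpha_i=\alpha(t_i)$, define
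\begin{equation}\label{eq:split}
u_i=x_i\sin\alpha_i,\qquad r_i=x_i\cos\alpha_i,
\end{equation}
and $u(0)=r(0)=0$. This map is Lipschitz, and $\sum_i t_i^q\le1$. A dot will denote the derivative in a direction $h$.

\begin{property}\label{pr:der}
Let $\xi_i=x_i\dot\alpha_i$ and $H^2=\sum_i t_i^{2\delta}h_i^2$. At almost every $x$,
\begin{align}
\|\dot u\|^2+\|\dot r\|^2&=\|h\|^2+\|\xi\|^2,\label{eq:pyth}\\
\|\xi\|&\le\gamma\,(3H+\beta\|h\|).\label{eq:xi}
\end{align}
\end{property}
\begin{proof}
We have $\dot u_i=h_i\sin\alpha_i+\xi_i\cos\alpha_i$ and $\dot r_i=h_i\cos\alpha_i-\xi_i\sin\alpha_i$, which gives \eqref{eq:pyth}. The chain rule gives $|\xi_i|\le\gamma t_i^\delta(|h_i|+t_i|\dot\tau|)$. Since $\sum_i t_i^{2+2\delta}\le1$, it follows that $\|\xi\|\le\gamma(H+|\dot\tau|)$.

Put $\bar t_i=|x_i|/\|x\|_q\le2t_i$, so that $\sum_i\bar t_i^{\,2+2\delta}=1$. By Property~\ref{pr:norm} and Cauchy--Schwarz,
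\[
|\dot\tau|\le\textstyle\sum_i\bar t_i^{\,1+\delta}\,\bar t_i^{\,\delta}|h_i|+\beta\|h\|\le2H+\beta\|h\|.\qedhere
\]
\end{proof}

\subsection{Relation between input and output distances}
For a map $x\mapsto(u,r)$, write
\[
E(x,y)=\|\Delta u\|^2+\|\Delta r\|^2-\|\Delta x\|^2.
\]

\begin{proposition}\label{prop:split}
There are explicit networks $\R^n\to\R^n\times\R^n$, $x\mapsto(u,r)$, with $|u_i|,|r_i|\le|x_i|$, of the following two kinds.
\begin{enumerate}
\item[(a)] Given $\theta>0$ and $T\ge5$, we have $\|u\|_0\le\theta^{-2}$, $\|r\|_\infty\le2T\theta\|x\|$, and
\[
|E|\le C(\ln T)^{-2}\|\Delta x\|^2.
\]
\item[(b)] Given $\eps,\eta\in(0,1/5]$, we have $\|u\|_0\le\eta^{-120/\sqrt\eps}$, $r=0$ whenever $\|x\|_0\le1$, and
\begin{equation}\label{eq:charge}
|E|\le\eps\|\Delta u\|^2+\eta\|\Delta x\|^2.
\end{equation}
\end{enumerate}
Each layer has $O(n)$ units and nonzero weights. The depth is polynomial in $\log2n$ and $\log T$ in (a), and in $\log2n$, $1/\eps$ and $1/\eta$ in (b).
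\end{proposition}
\begin{proof}
We first treat \eqref{eq:split}, and then make it piecewise linear.

\emph{Parameters for (a).} Take $\delta=0$, $\beta=1/2$ and $\theta'=T\theta$. Then $\gamma=\pi/(2\ln T)\le1$, and \eqref{eq:xi} gives $\|\xi\|\le4\gamma\|h\|$. If $r_i\ne0$, then $|x_i|<T\theta\tau(x)\le2T\theta\|x\|$.

\emph{Parameters for (b).} Take $\delta=\sqrt\eps/40$, $\beta=\eta$, $\theta=\eta^{1/\delta}$ and $\theta'=1/2$. On $[\theta,\theta']$,
\[
\alpha(t)=\frac\pi2\cdot\frac{t^\delta-\eta}{2^{-\delta}-\eta}.
\]
Thus $\gamma\le\pi\delta\le\sqrt\eps/12$, and $t^\delta\le\eta+\sin\alpha(t)$ on $[0,1]$. The formula for $\dot u_i$ now gives $H\le\eta\|h\|+\|\dot u\|+\|\xi\|$. Substituting in \eqref{eq:xi} and rearranging,
\[
\|\xi\|\le\tfrac12\big(\sqrt\eps\,\|\dot u\|+\eta\|h\|\big).
\]
If $x_i$ is the only nonzero entry, then $t_i\ge1/2$ and $r=0$.

In both cases $u_i\neq0$ requires $t_i>\theta$. Hence $\|u\|_0\le\theta^{-q}$, which gives the stated sparsity.

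\emph{Finite differences.} We have shown that $\|\xi\|^2\le\eps_1\|\dot u\|^2+\eta_1\|h\|^2$, where $(\eps_1,\eta_1)$ is $(0,16\gamma^2)$ in (a) and $(\eps/2,\eta^2/2)$ in (b). By \eqref{eq:pyth}, the map $(\sqrt{1-\eps_1}\,u,r)$ has Lipschitz constant at most $\sqrt{1+\eta_1}$. Equivalently,
\begin{equation}\label{eq:upper}
E\le\eps_1\|\Delta u\|^2+\eta_1\|\Delta x\|^2.
\end{equation}
Expanding \eqref{eq:split} gives
\[
E(x,y)=2\textstyle\sum_i x_iy_i\big(1-\cos(\alpha_i(x)-\alpha_i(y))\big).
\]
The angles depend only on magnitudes, so $|E(x,y)|\le E(|x|,|y|)$. Also $u(|x|)=|u(x)|$, and taking magnitudes does not increase distances. Therefore \eqref{eq:upper} holds with $|E|$ on the left.

\emph{Realization by ReLUs.} We have $(u_i,r_i)=\tau c(x_i/\tau)$ for the odd curve $c(t)=t(\sin\alpha(|t|),\cos\alpha(|t|))$. On $(\theta,\theta')$ it satisfies $\|c''(t)\|\le4/t$. Replace it there, and symmetrically for $t<0$, by its linear interpolant on a geometric grid from $\theta$ to $\theta'$ of ratio at most $1+\omega$. By \eqref{eq:hinge} the result is a network. All the support and magnitude bounds are retained.

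The error $e$ of the curve vanishes on $[-\theta,\theta]$ and has $\|e'\|\le4\omega$. Hence $\|e(t)-te'(t)\|\le8\omega|t|$. The derivative of $\tau e(x_i/\tau)$ is $e'(t)h_i+(e(t)-te'(t))\dot\tau$, with $t=x_i/\tau$. Moreover $|\dot\tau|\le2\|h\|$ and $\sum_{t_i>\theta}t_i^2\le\theta^{-2\delta}$. The change in $(u,r)$ therefore has Lipschitz constant $O(\omega\theta^{-\delta})$.

For small $\omega$, both $E$ and $\|\Delta u\|^2$ thus change by $O(\omega\theta^{-\delta})\|\Delta x\|^2$. Take $\omega$ to be a small constant times $(\ln T)^{-2}$ in (a), and times $\eta^2$ in (b). This gives the inequalities. The grid has $O(\omega^{-1}\ln(\theta'/\theta))$ points, which gives the depth.
\end{proof}

\begin{remark}[Where the distortion is charged]
The larger error term in \eqref{eq:charge} involves only $u$. In a chain that outputs each $u$ and passes on each $r$, these terms add up to $\eps$ times the squared output distance, whatever the length of the chain. Only $\eta$ accumulates, and $\|u\|_0$ depends on $1/\eta$ polynomially for fixed $\eps$.
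\end{remark}

\section{Block Chain Construction}
We use two explicit families of graphs.

(E1) For $B$ a power of $8$ and $n\ge B$, there is a $B$-regular bipartite multigraph with $N$ vertices on each side, where $n\le NB\le4n$, whose averaging operator has norm at most $\lambda=B^{-1/20}$ on functions of mean zero. To obtain it, take the double cover of a power of the Margulis--Gabber--Galil graph. That graph exists on every square number of vertices, has degree $8$, and has nontrivial eigenvalues at most $5\sqrt2$ in modulus \cite[Thm.~8.2]{HLW}. By the expander mixing lemma, two sets of size at most $a$ on opposite sides span at most $Ba^2/N+\lambda Ba$ edges.

(E2) For $2\le k\le B$ there is a map $\Gamma:[B]\times[D]\to[M]$, with $D=O((\log B)^{C})$ and $M\le D^2k^{21/20}$, such that $|\Gamma(A\times[D])|\ge\frac{15}{16}D|A|$ whenever $|A|\le k$ \cite{GUV}.

\subsection{Packing sparse signals}
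A partition \emph{isolates} $i\in S$ if the cell of $i$ contains no other element of $S$.

\begin{proposition}\label{prop:cells}
For all large $j$ and all $n\ge2^j$, one can construct $R_j\le j^C$ partitions of $[n]$ with the following properties. Each has at most $j^Cn2^{-j/400}$ cells, of size at most $2^j$. If $|S|\le n2^{-j}$, then at least half of the elements of $S$ are isolated by one or more of the partitions.
\end{proposition}
\begin{proof}
Use (E1) with $B=8^{\lfloor j/3\rfloor}$ and identify $[n]$ with a set of edges. Number the edges at each vertex by $[B]$. Use (E2) with $k=\lfloor8\lambda B\rfloor$. For each side of the graph and each $y\in[D]$, group the edges by their endpoint on that side and by the value $\Gamma(\cdot,y)$ of their number there. This gives $2D$ partitions, each with at most $NM=O(D^2nB^{-1/400})$ cells.

Call a vertex crowded if it meets more than $8\lambda B$ edges of $S$. Each side has at most $|S|/(8\lambda B)$ crowded vertices. As $|S|/(NB)\le1/B\le\lambda^2$, the number of edges with two crowded ends is at most
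\[
\frac{|S|^2}{64\lambda^2NB}+\frac{|S|}8\le\frac{|S|}4.
\]
At any other vertex, let $A$ be the set of numbers of its edges in $S$. By (E2), at least $\frac78D|A|$ values are taken exactly once on $A\times[D]$. So all but $|A|/8$ of these edges are isolated. Summing over both sides, at most $|S|/4$ further edges fail to be isolated.
\end{proof}

\begin{proposition}\label{prop:pack}
For all large integers $J$ and all $n$, there is an explicit network $P$ on $\R^n$ with at most $n2^{-J/500}$ outputs such that $\|P(x)\|_\infty\le\|x\|_\infty$, and $P$ has distortion $O(1/J)$ on $\{x:\|x\|_0\le n2^{-J}\}$. It has width $O(n)$, depth polynomial in $\log n$, and $n^{1+o(1)}$ nonzero weights, uniformly in $J$.
\end{proposition}
\begin{proof}
If $2^J>n$, no output is needed. Otherwise run rounds $j=J,\dots,\lfloor\log_2n\rfloor$. Round $j$ goes through the partitions of Proposition~\ref{prop:cells} in turn. For each partition, apply Proposition~\ref{prop:split}(b) to every cell of the current vector, with $\eps=1/J$ and $\eta=1/(j^2R_j)$. Set the $u$ parts aside and let the $r$ parts form the next vector. Denote the results of the $l$th step overall by $u^l$ and $r^l$, with $r^0=x$.

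\emph{The residual vanishes.} Supports only shrink. Let $S$ be the support at the start of round $j$, and suppose $|S|\le n2^{-j}$. An element that a partition isolates is absent after that partition has been processed. The round therefore at least halves the support. For an input with $\|x\|_0\le n2^{-J}$, fewer than one element remains after the last round, so the final residual is zero.

\emph{Distances are preserved.} For two such inputs put $a_l=\|\Delta u^l\|^2$ and $b_l=\|\Delta r^l\|^2$. Summing \eqref{eq:charge} over the cells gives
\[
|a_l+b_l-b_{l-1}|\le a_l/J+\eta_lb_{l-1},
\]
where $\sum_l\eta_l\le\sum_{j\ge J}j^{-2}\le2/J$. In particular $b_l\le(1+\eta_l)b_{l-1}$, so $b_l\le2b_0$ throughout. As the last $b_l$ is zero, summing over $l$ gives
\[
\Big|\sum_la_l-b_0\Big|\le\frac1J\sum_la_l+\frac4J\,b_0.
\]
Thus $x\mapsto(u^l)_l$ has distortion $O(1/J)$.

\emph{The cells are compressed.} In round $j$, the $u$ part of a cell has at most
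\[
s=\big\lceil(j^2R_j)^{120\sqrt J}\big\rceil\le2^{O(\sqrt j\log j)}
\]
nonzero entries. We multiply it by DeVore's matrix \cite{DeVore}, defined as follows. Choose a prime $p\in[j^2s^2,2j^2s^2]$. Assign to the coordinates of the cell distinct polynomials of degree less than $j$ over $\mathbb F_p$. Each column is $p^{-1/2}$ times the indicator of the graph of its polynomial in $\mathbb F_p^2$.

The columns are unit vectors with inner products at most $j/p$. By Gershgorin's theorem, squared norms of $2s$-sparse vectors are preserved with relative error at most $2sj/p\le2/j$. Each output has magnitude at most $sp^{-1/2}\|x\|_\infty\le\|x\|_\infty$. Let $P$ collect all these outputs. For large $J$ their number is at most
\[
\sum_{j\ge J}n\,2^{-j/400+O(\sqrt j\log j)}\le n2^{-J/500}.
\]
The number of steps and the depth of each are polynomial in $\log n$. Each step has $np=n^{1+o(1)}$ weights in its DeVore matrices, and $O(n)$ other weights per layer.
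\end{proof}

\begin{remark}[Restricted isometry]
For fixed $J$, Proposition~\ref{prop:pack} compresses by a constant factor at a sparsity proportional to $n$. In this range it is a deterministic, nonlinear substitute for the restricted isometry assumed in \cite{R3}. For comparison, the explicit matrices of \cite{KM} reach sparsity $m^{2/3-o(1)}$ with $m$ rows.
\end{remark}

\subsection{Flattening arbitrary signals}

\begin{theorem}\label{th:flat}
For every $\eps\in(0,1/2)$ and every $d$, there is an explicit network $F:\R^d\to\R^n$, with $d\le n\le(1+\eps)d$, that has distortion $\eps$ and height $2^{C/\eps}$. It has width $O(d)$, depth polynomial in $\log d$, and $d^{1+o(1)}$ nonzero weights.
\end{theorem}
\begin{proof}
We describe one stage, with a large integer parameter $J$, acting on $z\in\R^n$. Apply Proposition~\ref{prop:split}(a) with $\theta=(2^J/n)^{1/2}$ and $T=2^{J/2}/4$. Then $\|u\|_0\le n2^{-J}$, so Proposition~\ref{prop:pack} applies to $u$. With $Q=\lceil2^{J/1000}\rceil$, output $r$ together with $Q$ copies of $Q^{-1/2}P(u)$.

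This stage has distortion $O(1/J)$ on all of $\R^n$. It multiplies the dimension by at most $1+Q2^{-J/500}\le1+O(1/J)$.

Suppose that the preceding stages map $x\in\R^d$ to $z$, with $n\ge d$, $\|z\|\le2\|x\|$ and height $2^{J+J/2000}$. Then
\begin{align*}
\|r\|_\infty&\le2T\theta\|z\|\le2^J\|x\|/\sqrt d,\\
\|Q^{-1/2}P(u)\|_\infty&\le2^{-J/2000}\|z\|_\infty\le2^J\|x\|/\sqrt d.
\end{align*}
So the stage lowers the height to $2^J$.

Let $J_0=\lceil C_1/\eps\rceil$ and $J_{i+1}=\lfloor J_i+J_i/2000\rfloor$, with $C_1$ a large constant. This sequence grows geometrically, so $\sum_i1/J_i=O(1/J_0)$. Let $I$ be the first index with $2^{J_I}\ge\sqrt d$. The identity has height $2^{J_I}$. Apply the stages with parameters $J_{I-1},\dots,J_0$, in this order.

If $C_1$ is large, every initial part of this chain has distortion at most $\eps$ and dimension at most $(1+\eps)d$. In particular $\|z\|\le2\|x\|$ throughout, and the final height is $2^{J_0}$. There are $O(\log\log d)$ stages, each with $2^J<\sqrt d$, which gives the size bounds.
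\end{proof}

\subsection{Emulating a Gaussian layer}
We next need two matrices whose sizes do not depend on $d$. They come from a standard net argument.

\begin{proposition}\label{prop:local}
For $\eps\in(0,1/2)$ there are integers $\Lambda=O(\eps^{-2}\log(1/\eps))$ and $b_0(\eps)$ with the following property. For each $b\ge b_0$ there is a rational $\Lambda b\times b$ matrix $G_b$, with singular values in $[1-\eps,1+\eps]$, such that for every $A\in\R^{b\times2}$:
\begin{enumerate}
\item[(a)] $\W(\mu_{G_bA},\N(0,A^\top A))\le\eps\|A\|_F$;
\item[(b)] $G_bA$ is within $\eps\|A\|_F$, in Frobenius norm, of a matrix in which each of the $b$ consecutive bundles of $\Lambda$ rows has Gram matrix $A^\top A/b$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $A=UA'$, where $U\in\R^{b\times2}$ has orthonormal columns and $A'$ has operator norm at most $\|A\|_F$. It suffices to treat $A=U$.

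Let $G$ have independent $\N(0,1/(\Lambda b))$ entries. For fixed $U$, so does $Y=GU$. Let $f_1(Y)=\W(\mu_Y,\N(0,I_2))$, and let $f_2(Y)$ be the distance from $Y$ to the set of matrices in (b). Both functions are $1$-Lipschitz, the first by \eqref{eq:rows}.

Convergence of empirical measures gives $\mathbb Ef_1\to0$ as $b\to\infty$ \cite{FG}. By polar decomposition, a bundle $Y_i$ is within $\sqrt b\,\|Y_i^\top Y_i-I_2/b\|_F$ of one with Gram matrix $I_2/b$. As $\mathbb E\|Y_i^\top Y_i-I_2/b\|_F^2=6/(\Lambda b^2)$, we get $\mathbb Ef_2^2\le6/\Lambda$. We may thus assume that both means are at most $\eps/4$.

By Gaussian concentration \cite{Ver}, each function is at least $\eps/2$ with probability at most $\exp(-\Lambda b\eps^2/32)$. The matrices $U$ have an $\eps/4$-net of size $(C/\eps)^{2b}$ in Frobenius norm. Let $\Lambda$ be a large multiple of $\eps^{-2}\log(1/\eps)$. With probability tending to one as $b\to\infty$, both functions are below $\eps/2$ on the whole net, and the singular values of $G$ lie in $(1-\eps,1+\eps)$ \cite{Ver}. The Lipschitz bounds extend the conclusion to all $U$. Finally, these finitely many strict conditions also hold for some rational matrix, which a finite search will find.
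\end{proof}

\begin{theorem}\label{th:main}
For every $\eps\in(0,1/2)$ and $d\ge d_0(\eps)$, there is an explicit network $\Phi:\R^d\to\R^m$ with
\[
d\le m\le C\,d\,\eps^{-4}\log^2(1/\eps)
\]
that satisfies \eqref{eq:iso}, \eqref{eq:gauss} and \eqref{eq:flat}, with $K$ depending only on $\eps$. It has width $O(m)$, depth polynomial in $\log d$, and, for fixed $\eps$, $d^{1+o(1)}$ nonzero weights.
\end{theorem}
\begin{proof}
It suffices to obtain errors $O(\eps)$. Take $F$ from Theorem~\ref{th:flat} with distortion $\eps^2$, and let $K_0$ be its height. Choose a power of $8$, $B\ge b_0(\eps)$, such that $\lambda=B^{-1/20}\le\eps^2/K_0^2$. Put $d_0=B$. Take the graph (E1) and pad the output of $F$ with zeros to length $NB\le8d$. Then apply three linear steps:
\begin{enumerate}
\item Give each left vertex its own block of $B$ coordinates, and multiply that block by $G_B$.
\item Send the $B$ resulting bundles along the $B$ edges of that vertex, one per edge.
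\item At each right vertex, multiply the $\Lambda B$ numbers received by $G_{\Lambda B}$.
\end{enumerate}
This defines $\Phi$, with $m=\Lambda^2NB$. The linear part has singular values $1+O(\eps)$, which gives \eqref{eq:iso}. Each output depends on at most $B^2$ coordinates of $F$. This gives \eqref{eq:flat} and the size bounds. The two small matrices depend only on $\eps$, so $\Phi$ is explicit.

To prove \eqref{eq:gauss}, fix $x,y$ in the unit ball. Let $Z=[F(x),F(y)]$ and $\Sigma=Z^\top Z$, and let $Z_a$ be the block at the left vertex $a$. By Proposition~\ref{prop:local}(b), we can change the result of step 1 by at most $\eps\|Z\|_F$ so that every bundle leaving $a$ has Gram matrix $Z_a^\top Z_a/B$. By \eqref{eq:rows}, this changes the final distribution by $O(\eps)$. We analyze the changed matrix.

The block received by a right vertex $v$, multiplied by $\sqrt N$, has Gram matrix
\[
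\Sigma_v=\frac1B\sum_{a\sim v}NZ_a^\top Z_a,
\]
where neighbours are counted with multiplicity. The matrices $NZ_a^\top Z_a$ have mean $\Sigma$. Because $F$ has height $K_0$, their entries are at most $NBK_0^2/d\le8K_0^2$ in magnitude. Applying (E1) to each of the four entries gives
\begin{equation}\label{eq:mix}
\frac1N\sum_v\|\Sigma_v-\Sigma\|_F\le16\lambda K_0^2\le16\eps^2.
\end{equation}

The final distribution is the uniform mixture of one distribution $\nu_v$ for each right vertex. Proposition~\ref{prop:local}(a) gives $\W(\nu_v,\N(0,\Sigma_v))^2\le\eps^2\operatorname{tr}\Sigma_v$. The function $\W^2$ is convex under mixtures. By \eqref{eq:PS} and \eqref{eq:mix}, the squared distance from the mixture to $\N(0,\Sigma)$ is therefore at most
\[
\frac2N\sum_v\Big(\eps^2\operatorname{tr}\Sigma_v+\sqrt2\,\|\Sigma_v-\Sigma\|_F\Big)=O(\eps^2).
\]
Lastly, $F$ has distortion $\eps^2$ on $\{0,x,y\}$. Polarization gives $\|\Sigma-X^\top X\|_F=O(\eps^2)$, and \eqref{eq:PS} completes the proof.
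\end{proof}

\begin{corollary}\label{cor:feat}
Let $x,y$ lie in the unit ball. Put $a=\sqrt m\,\Phi(x)$ and $b=\sqrt m\,\Phi(y)$, and let $w\sim\N(0,I_d)$.
\begin{enumerate}
\item[(a)] For every $1$-Lipschitz $\sigma:\R\to\R^k$ with $\|\sigma(0)\|\le1$, the average $\frac1m\sum_i\langle\sigma(a_i),\sigma(b_i)\rangle$ is within $O(\eps)$ of $\mathbb E\langle\sigma(w^\top x),\sigma(w^\top y)\rangle$.
\item[(b)] If $x,y$ are unit vectors, the binary words $(1_{a_i>0})_i$ and $(1_{b_i>0})_i$ differ in a fraction $\angle(x,y)/\pi+O(\eps^{2/3})$ of their positions.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:gauss}, we can couple $(a_i,b_i)$, for uniform $i$, with $(w^\top x,w^\top y)$ so that the mean squared error is at most $\eps^2$. Cauchy--Schwarz gives (a).

The bits of $a_i$ and $w^\top x$ can differ only if $|w^\top x|\le\eps^{2/3}$ or $|a_i-w^\top x|>\eps^{2/3}$. Each event has probability at most $\eps^{2/3}$, and the same holds for $y$. The two Gaussian bits differ with probability $\angle(x,y)/\pi$, which gives (b).
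\end{proof}

One network serves all activations at once. For example, $\sigma(t)=(\cos t,\sin t)$ gives the kernel $\exp(-\|x-y\|^2/2)$. For unit inputs, the sign splitter $\sigma(t)=(g(t),g(-t))$ gives the arc-cosine kernel $\psi(x^\top y)$ \cite{CS}, where
\[
\psi(\rho)=\tfrac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big).
\]

\subsection{A deterministic R3Net}

\begin{theorem}\label{th:chain}
Let $d\ge d_0(\eps)$. Let $f$ be a chain of $L$ blocks $z\mapsto g(V\Phi^{(l)}(z))$ with input in $\R^d$, where $\Phi^{(l)}$ is the network of Theorem~\ref{th:main} in the appropriate dimension. Then $f$ has width $O_{\eps,L}(d)$, and for all $x,y$,
\[
\big(\tfrac{1-\eps}2\big)^L\|\Delta x\|^2\le\|\Delta f\|^2\le(1+\eps)^L\|\Delta x\|^2.
\]
For all nonzero $x,y$, it follows the infinitely wide Gaussian R3Net, in the sense that
\[
\big|\cos\angle(f(x),f(y))-\psi^{\circ L}(\cos\angle(x,y))\big|\le CL\eps.
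\]
\end{theorem}
\begin{proof}
The width and distance bounds follow from Theorem~\ref{th:main} and Property~\ref{pr:sign}. For the angles, homogeneity lets us normalize the two inputs of each block. Its outputs then have norms $1+O(\eps)$. By Corollary~\ref{cor:feat}(a), the block sends a cosine $\rho$ to $\psi(\rho)+O(\eps)$. Since $\psi'(\rho)=1-\arccos(\rho)/\pi$ lies in $[0,1]$, the errors at most add.
\end{proof}

\begin{remark}[Tightness and limitations]
The dependence of $m$ on $d$ is optimal. A map satisfying \eqref{eq:iso} needs $m\ge d$. A binary embedding with error below $1/3$ needs $\Omega(d)$ bits, because the sphere contains $2^{\Omega(d)}$ points at pairwise angles of at least $\pi/3$. By Property~\ref{pr:matrix}, even a random matrix cannot replace the network in Theorem~\ref{th:flat}.

On the other hand, our ratio $m/d$ is of order $\Lambda^2$, whereas a Gaussian matrix achieves \eqref{eq:iso} and \eqref{eq:gauss} with ratio $O(\Lambda)$. The error in \eqref{eq:gauss} is additive, unlike that in \eqref{eq:iso}. The constants, including $d_0(\eps)$, are very large, so the results are asymptotic.
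\end{remark}

\section{Conclusion}
A deterministic ReLU network of linear width and polylogarithmic depth can preserve all distances and reproduce the pairwise output statistics of a Gaussian layer on the whole unit ball. The construction rests on a magnitude splitter whose main error is charged to the signal that leaves the chain. It remains open whether the ratio $m/d$ can be brought down to that of a Gaussian matrix, and whether constant depth suffices. A single explicit matrix satisfying \eqref{eq:gauss} at linear width would give the almost isometric embedding of $\ell_2^d$ in $\ell_1^{O(d)}$ sought in \cite{Indyk,GLR}.

\end{document}
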